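# The Least Number of Bifurcations in the Information Distortion Problem with $2^k$ Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Few bifurcations are seen when the Information Distortion problem is solved by annealing. We ask how few there can be. Suppose that the joint distribution of the data is positive, that the uniform clustering has passed $n$ bifurcation points at the parameter value $\beta$, and that the stationary points at $\beta$ are nondegenerate. Fix the number of classes $N=2^k$ and let $n$ grow. We prove that the number of stationary points at $\beta$ is at least of order $n^k$. So is the number of singularities below $\beta$, counted with multiplicity. We construct data for which both numbers have exactly this order. For general $N$, the exponent lies between the largest exponent in the prime factorization of $N$ and $\lfloor\log_2N\rfloor$. We also show that a clustering with symmetry $S_m\times S_{N-m}$, $2\le m\le N-2$, is never a local maximizer beyond the second bifurcation point of the uniform clustering.

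## 1. INTRODUCTION

We count stationary points and bifurcations of the Information Distortion problem [6],

$$\max_{q\in\Delta}F(q,\beta),\qquad F(q,\beta)=H(Z|Y)+\beta I(X;Z).\tag{1}$$

The stimulus $X$ and the response $Y$ take finitely many values. Their joint distribution, which we assume to be positive throughout, is called the *data set*. The set $\Delta$ consists of the stochastic clusterings $q(Z|Y)$ of the $K$ responses into $N$ classes. The group $S_N$ permutes the classes and preserves $F$.

Parker and Gedeon [11] observed three bifurcations while annealing with four classes, and asked why a problem in $NK$ variables should have so few. They found further branches by continuation and developed a local theory of the bifurcations. That theory leaves open how large the bifurcation diagram must be.

The uniform clustering $q_{1/N}$ is stationary for every $\beta$. Let $n=n(\beta)$ be the number of its bifurcation points below $\beta$. The existence theorem of [11] attaches to each simple bifurcation point a number of branches depending only on $N$, so it accounts for a diagram of size linear in $n$.

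We show that for $N=4,8,16,\dots$ linear size is impossible, whatever the data. Let $N=2^k$ and $n\ge N/2$, and suppose that the stationary points at $\beta$ are nondegenerate. Then their number is at least

$$N\binom{n-N/2+k}{k}.$$

Conversely, for each $n$ there are a data set and such a $\beta$ for which their number is at most

$$4^N\sum_{i=0}^{k}\binom ni .$$

Thus, for fixed $N=2^k$, the least possible number has order $n^k$. The same holds for the singularities below $\beta$, counted with multiplicity. These counts include unstable branches, which annealing does not see. For general $N$ we obtain two exponents which need not agree (Theorem 13).

Both bounds come from one mechanism. An inequality for the Hessian shows that the instability of $q_{1/N}$ persists as long as every class coincides with some other class. A subgroup $(\mathbb Z/2)^k$ of $S_N$ therefore acts freely on the stationary points of low index, and its homology forces them to be numerous. In the example, whenever a group of equal classes splits, the remaining instability is passed to the smaller part. After at most $\log_2N$ splittings that part is a single class, which cannot split again.

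The Hessian inequality also partly explains why stable branches with symmetry $S_m\times S_{N-m}$, $2\le m\le N-2$, were not found in [11]. There are none beyond the second bifurcation point of $q_{1/N}$.

Later work on (1) and on the Information Bottleneck locates and classifies individual bifurcations [1, 9, 10, 14]. The local branching for the standard representation of $S_N$ is studied in detail in [2]. The lower bounds known to us which apply to (1) for all data are linear in $n$. For $N=2$, ours is the classical existence of $n$ pairs of critical points of an even function [5]; see [4] for other groups.

Several of our tools are borrowed. The probabilistic form of the Hessian is close to formulas in [9, 14]. Restricting from $S_N$ to an elementary abelian subgroup is familiar from the topological Tverberg theorem [12]. Widely separated weights were used in [15] to make a gradient system imitate a feedforward network.

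Section 2 fixes notation and collects the tools. Section 3 proves the Hessian inequality, and Section 4 the lower bound. The example is built in Section 5. Section 6 combines the results and examines the case of four classes.

## 2. PRELIMINARIES

### 2.1. Notation

Logarithms are natural. We write:

- $\pi_y:=p(y)$ and $q_{\nu y}:=q(Z=\nu|Y=y)$.
- $q^\nu\in\mathbb R^K$ for the row of class $\nu$, and $q_y\in\mathbb R^N$ for the column of response $y$.
- $P_\nu:=\sum_y\pi_yq_{\nu y}$ and $p(x|\nu):=P_\nu^{-1}\sum_yp(x,y)q_{\nu y}$.
- $\mathcal T:=\{v\in\mathbb R^{NK}:\sum_\nu v^\nu=0\}$, the tangent space of $\Delta$.
- $\sigma(z)_\nu:=e^{z_\nu}/\sum_\eta e^{z_\eta}$. For a set $U$ of classes, $\sigma_U$ applies $\sigma$ to the coordinates in $U$ and is zero elsewhere.

The derivative of $\sigma$ is $\operatorname{diag}\sigma-\sigma\sigma^T$. Its norm at real points is at most $1/2$.

### 2.2. Equilibria and Singularities

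An *equilibrium* is a critical point of $F(\cdot,\beta)$ in the interior of $\Delta$. These correspond to the equilibria of the gradient flow of the Lagrangian in [11]. The *index* of an equilibrium is the number of positive eigenvalues of $\mathrm d^2F$ on $\mathcal T$. If this form is degenerate, $(q,\beta)$ is a *singularity*. We call $\beta$ *regular* if no singularity has parameter $\beta$.

Put $\psi_{\nu y}(q)=\sum_xp(x|y)\log p(x|\nu)$. Differentiating $F$ shows that the equilibria are the zeros, in the positive orthant of $\mathbb R^{NK}$, of the map $G$ with columns

$$G_y(q,\beta)=q_y-\sigma(\beta\psi_y(q)).\tag{2}$$

Since the data are positive, $\psi$ is bounded. Equilibria with bounded $\beta$ therefore lie in a compact subset of the interior of $\Delta$.

At an equilibrium, $\mathrm d_qG$ preserves $\mathcal T$ and induces the identity on $\mathbb R^{NK}/\mathcal T$. For $v,w\in\mathcal T$ it satisfies

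$$\mathrm d^2F[v,w]=\mathrm d^2H[\mathrm d_qG\,v,w],$$

where $H=H(Z|Y)$. The form $\mathrm d^2H$ is negative definite. Hence the singularities are the zeros of $(G,\det\mathrm d_qG)$, and the index is the number of negative eigenvalues of $\mathrm d_qG$.

The *multiplicity* of a zero $z$ of a holomorphic map $\Phi$ is $\dim\mathcal O_z/(\Phi)$. Here $\mathcal O_z$ is the ring of holomorphic germs at $z$, and $(\Phi)$ is the ideal generated by the components of $\Phi$. By the Nullstellensatz, the multiplicity is finite exactly when $z$ is isolated among the complex zeros.

**Definition 1.** The multiplicity of a singularity is its multiplicity as a zero of $(G,\det\mathrm d_qG)$ in the variables $(q,\beta)$. Let $\mathcal E(\beta)$ be the number of equilibria at $\beta$. Let $\mathcal S(\beta)$ be the number of singularities with parameter in $[0,\beta]$, counted with multiplicity.

A nondegenerate saddle-node has multiplicity 1, and a nondegenerate pitchfork has multiplicity 3. We use the same terms for other analytic equations with one parameter. The next lemma is a standard semicontinuity property.

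**Lemma 2.** *Let $z$ be a zero of $\Phi$ of finite multiplicity $\mu$. Let holomorphic maps $\Phi_j$ converge to $\Phi$ uniformly on a complex neighborhood of $z$. Then $z$ has a neighborhood in which, for large $j$, the zeros of $\Phi_j$ have total multiplicity at most $\mu$.*

**Proof.** Take $z=0$. The ideal $(\Phi)$ contains all monomials of degree $\mu$. Choose polynomials $f_1,\dots,f_\mu$ spanning $\mathcal O_0/(\Phi)$. Let $\mathcal B$ be the Banach algebra of power series converging absolutely on a small closed polydisc. Each element of $\mathcal B$ is a polynomial of degree less than $\mu$ plus a $\mathcal B$-combination of monomials of degree $\mu$. So, if the polydisc is small enough, the operator

$$(c,g)\mapsto\sum_ic_if_i+\sum_lg_l\Phi^{(l)},\qquad c_i\in\mathbb C,\quad g_l\in\mathcal B,$$

is onto $\mathcal B$, and $\Phi_j\to\Phi$ in $\mathcal B$. Surjectivity is an open condition, so $\dim\mathcal B/(\Phi_j)\le\mu$ for large $j$. By Hermite interpolation, this dimension bounds the total multiplicity inside the polydisc. □

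**Lemma 3.** *If $\beta$ is regular, then $\mathcal E(\beta)\le1+2\mathcal S(\beta)$.*

**Proof.** Assume $\mathcal S(\beta)<\infty$. We have $\mathcal E(0)=1$. By compactness and the Implicit Function Theorem, $\mathcal E$ is constant between the finitely many singular parameter values.

Let $(q^*,\beta^*)$ be a singularity of multiplicity $\mu$. Then $q^*$ is an isolated complex zero of $G(\cdot,\beta^*)$, because the Jacobian determinant vanishes on any component of positive dimension. In the local algebra $\mathcal O_{q^*}/(G(\cdot,\beta^*))$, the Jacobian determinant spans a one-dimensional ideal [7]. The quotient by that ideal has dimension at most $\mu$, so the algebra has dimension at most $\mu+1\le2\mu$. By Lemma 2, at most $2\mu$ equilibria lie near $q^*$ at nearby parameter values. Summing over the singularities proves the lemma. □

### 2.3. Equivariant Morse Inequalities

We use the following case of equivariant Morse theory [13], [3, Section 1].

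**Theorem 4.** *Let $\ell$ be prime, and let a finite $\ell$-group $\mathcal A$ act smoothly on a contractible manifold. Let $\phi$ be an invariant Morse function which is proper, bounded below, and has finitely many critical points. Then for every $j$,*

$$\dim H_j(\mathcal A;\mathbb F_\ell)\le\sum_z\dim H_{j-\lambda(z)}(\mathcal A_z;\mathbb F_\ell).$$

*The sum is over representatives of the critical orbits, $\mathcal A_z$ is the isotropy group, and $\lambda(z)$ is the number of negative eigenvalues of $\mathrm d^2\phi(z)$.*

For $\mathcal A=(\mathbb Z/\ell)^k$, the Künneth formula shows that the left side equals $\binom{j+k-1}{k-1}$.

## 3. INSTABILITY OF SYMMETRIC CLUSTERINGS

The function $F$ is a sum of functions of single rows, so its Hessian has diagonal blocks $B_1,\dots,B_N$. Give $(X,Y,Z)$ the distribution $p(x,y)q_{\nu y}$. For a function $g$ of $Y$, let $q^\nu g$ be the entrywise product. Two differentiations give

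$$B_\nu[q^\nu g,q^\nu g]=P_\nu\Big(-\mathbb E[g^2\mid Z=\nu]+\beta\operatorname{Var}\big(\mathbb E[g|X,Z]\;\big|\;Z=\nu\big)\Big).\tag{3}$$

Consider the form $\mathbb E(\mathbb E[g|X]^2)$ relative to $\mathbb Eg^2$, on functions of mean zero. Let $\beta_1\le\beta_2\le\cdots$ be the reciprocals of its positive eigenvalues, repeated according to multiplicity. There are $\operatorname{rank}p-1$ of them. Define

$$n(\beta):=\#\{i:\beta_i<\beta\}.$$

By (3), $q_{1/N}$ is singular exactly at the $\beta_i$, and its index is $(N-1)n(\beta)$. The number $n(\beta)$ does not depend on $N$.

**Theorem 5.** *Suppose that an equilibrium at $\beta$ has $r$ distinct rows, each repeated at least $m$ times. Then its index is at least $(m-1)(n(\beta)-r+1)$.*

**Proof.** There is a space of mean zero functions, of dimension $n(\beta)$, on which $-\mathbb Eg^2+\beta\,\mathbb E(\mathbb E[g|X]^2)$ is positive definite. Within it, impose $\mathbb E[g|Z]=0$. Equal rows give equal conditions, and one condition follows from $\mathbb Eg=0$. The resulting subspace has dimension at least $n(\beta)-r+1$.

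For nonzero $g$ in this subspace, (3) and Jensen's inequality give

$$\sum_\nu B_\nu[q^\nu g,q^\nu g]=-\mathbb Eg^2+\beta\,\mathbb E\big(\mathbb E[g|X,Z]^2\big)\ge-\mathbb Eg^2+\beta\,\mathbb E\big(\mathbb E[g|X]^2\big)>0.$$

Let $a_i$ be the number of positive eigenvalues of the block belonging to the $i$th distinct row. The number of positive eigenvalues is subadditive under sums of quadratic forms. Therefore

$$a_1+\dots+a_r\ge n(\beta)-r+1.$$

Suppose the $i$th row occurs $m_i$ times. Variations which sum to zero within each group of equal rows lie in $\mathcal T$. On them, $\mathrm d^2F$ is the direct sum over $i$ of $m_i-1$ copies of the $i$th block. The index is thus at least $\sum_i(m_i-1)a_i$. □

**Corollary 6.** *If $\beta>\beta_2$ and $2\le m\le N-2$, then no clustering fixed by $S_m\times S_{N-m}$ is a local maximizer of (1).*

**Proof.** The entropy has infinite inward slope at the boundary of $\Delta$, while the gradient of $I(X;Z)$ is bounded. So local maximizers are equilibria. Apply Theorem 5 with $r\le2$ and $n(\beta)\ge2$. □

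For the Four Blob Problem, [11] reports $\beta_2\approx1.1339$. The corollary says nothing about smaller values of $\beta$.

## 4. THE LOWER BOUND

**Theorem 7.** *Let $\ell$ be prime and let $\ell^k$ divide $N$, where $k\ge1$. For any data set and any regular $\beta$, put*

$$j_0=(\ell-1)\big(n(\beta)+1-N/\ell\big).$$

*For each $0\le j<j_0$ there are at least $\ell^k\binom{j+k-1}{k-1}$ equilibria of index $j$. Consequently, if $j_0\ge1$,*

$$1+2\mathcal S(\beta)\ \ge\ \mathcal E(\beta)\ \ge\ \ell^k\binom{j_0+k-1}{k}.\tag{4}$$

**Proof.** We first make $F$ proper. Choose $0<\delta<1/N$ so that

$$\log\frac1{N\delta}>\beta\sup|\psi_{\nu y}-\psi_{\eta y}|.$$

Let $\chi$ be smooth and nondecreasing on $(0,1]$, zero on $[\delta,1]$, and tend to $-\infty$ at $0$. Put $\tilde F=F+\sum_{\nu,y}\chi(q_{\nu y})$.

If $q_{\nu y}\le\delta$, choose $\eta$ with $q_{\eta y}\ge1/N$. Moving mass from $q_{\eta y}$ to $q_{\nu y}$ increases both $F$ and $\tilde F$ at a rate of at least

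$$\pi_y\Big(\log\frac{q_{\eta y}}{q_{\nu y}}+\beta(\psi_{\nu y}-\psi_{\eta y})\Big)>0.$$

So the two functions have the same critical points and agree near them. Hence $-\tilde F$ is an invariant Morse function on the interior of $\Delta$. It is proper and bounded below, and it has finitely many critical points.

Divide the classes into blocks of size $\ell^k$, and let $\mathcal A=(\mathbb Z/\ell)^k$ act on each block by translation. Every nonidentity element of $\mathcal A$ permutes the classes in cycles of length $\ell$. An equilibrium fixed by such an element has at most $N/\ell$ distinct rows, each repeated at least $\ell$ times. By Theorem 5, its index is at least $j_0$.

Apply Theorem 4 in degree $j<j_0$. Orbits with nontrivial isotropy contribute nothing. A free orbit contributes 1 if its index is $j$, and 0 otherwise. So there are at least $\binom{j+k-1}{k-1}$ free orbits of index $j$, each with $\ell^k$ points. Summing over $j$ and using Lemma 3 gives (4). □

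**Remark 8.** Symmetry alone does not force superlinear growth. Let $V$ be the standard representation of $S_N$. On $V^n$ consider

$$\sum_s s|u_s|^2-\Big(\sum_s|u_s|^2\Big)^2 .$$

The origin has index $(N-1)n$. The other critical points form $n$ nondegenerate spheres, one in each factor. Perturbing by the same invariant Morse function on each sphere leaves a number of critical points linear in $n$.

## 5. DATA WITH FEW BIFURCATIONS

We first solve an equation for one response. We then assemble copies of it into a triangular system, and finally realize that system as a limit of (2).

### 5.1. One Response

The following is the mean field equation of the Curie–Weiss–Potts model, whose two-valued solutions are well known [8]:

$$u=\sigma(\gamma u),\qquad u\in\mathbb R^m,\quad\gamma>0.\tag{5}$$

**Lemma 9.** *Equation (5) has finitely many singularities, of finite total multiplicity $\mu_m$, and $\mu_1=0$. For $\gamma>m$ its solutions are nonsingular and correspond to the nonempty sets $T\subset\{1,\dots,m\}$. The solution for $T$ is constant on $T$ and has a smaller constant value off $T$. Its Jacobian has $|T|-1$ negative eigenvalues.*

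**Proof.** The case $m=1$ is immediate, so let $m\ge2$. The uniform solution corresponds to the full set. Its Jacobian has the eigenvalue $1-\gamma/m$, repeated $m-1$ times, and the eigenvalue 1.

The coordinates of any solution satisfy a common equation $\log z-\gamma z=c$, which has at most two positive roots. A nonuniform solution therefore has a value $u^+$ on a set $T$ of size $i$, and a value $u^-<u^+$ elsewhere. With $\omega=\log(u^+/u^-)>0$, equation (5) becomes

$$u^-=\frac1{ie^\omega+m-i},\qquad\gamma=\gamma_i(\omega):=i\omega+\frac{m\omega}{e^\omega-1}.\tag{6}$$

The function $\gamma_i$ is strictly convex, equals $m$ at $0$, and tends to infinity. So for $\gamma>m$ there is exactly one positive root $\omega$, and $\gamma_i'(\omega)>0$ there.

The Jacobian $I-\gamma(\operatorname{diag}u-uu^T)$ has the eigenvalues

$$1,\qquad1-\gamma u^+,\qquad1-\gamma u^-,\qquad1-\gamma mu^+u^-=(u^+-u^-)\gamma_i'(\omega),$$

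with multiplicities $1$, $i-1$, $m-i-1$ and $1$. Since $1/\gamma$ is the logarithmic mean of $u^+$ and $u^-$, the second is negative and the third is positive. This proves the assertions for $\gamma>m$. It also shows that each curve (6) has at most one singularity with $\omega>0$.

It remains to show that the singularities are isolated over $\mathbb C$. Near a nonuniform solution, both roots of $\log z-\gamma z=c$ are simple, so nearby complex solutions stay on its curve (6). At the uniform singularity the root is double. Nearby complex solutions then have at most two distinct coordinates, so they lie on the uniform line or on one of the curves (6). On each of these curves the Jacobian determinant is holomorphic and not identically zero. □

### 5.2. A Triangular System

Let $W$ be a lower triangular $R\times R$ matrix with nonnegative diagonal. Consider

$$\xi_j=\sigma\Big(\theta\sum_{i\le j}W_{ji}\xi_i\Big),\qquad\xi_j\in\mathbb R^{N'},\quad j=1,\dots,R.\tag{7}$$

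**Lemma 10.** *Let $N\ge2$, $n\ge1$ and $k=\lfloor\log_2N\rfloor$. There is such a matrix $W$ with $R=3n$, with $n$ diagonal entries greater than 1 and the others zero, for which the following hold whenever $2\le N'\le N$.*

1. *For $1\le\theta\le N$, all solutions of (7) are nonsingular, and their number is at most $4^N\sum_{i=0}^k\binom ni$.*
2. *The singularities with $0\le\theta\le N$ have total multiplicity at most $C_N\sum_{i=1}^k\binom ni$, where $C_N=4^N\max_{m\le N}\mu_m$.*

**Proof.** We treat $N'=N$. The same argument applies to smaller $N'$. Each constant below need only be sufficiently large, so one choice serves for all $N'$.

*The equations.* Put $w_s=(N+1)^{n-s+1}$, $\tau_s=(N+1)^{s-n}$ and $I_s=[\tau_s,N]$. Stage $s=1,\dots,n$ consists of three vectors $u_s,v_s^+,v_s^-$, satisfying

$$u_s=\sigma\big(\theta(w_su_s+A_sh_{s-1})\big),\qquad v_s^\pm=\sigma\big(\theta(\pm A_s'u_s+A_s''h_{s-1})\big).\tag{8}$$

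Here $h_0=0$ and $h_s=(1+1/N)v_s^++v_s^-$. This system has the form (7).

We choose the constants inductively so that the following holds.

> Over $I_s$, the solutions of the first $s$ stages form finitely many nonsingular analytic branches. Each branch has an *active set* $U$ of classes, independent of $\theta$, such that $h_s$ is constant on $U$ and strictly smaller off $U$.

For $s=0$ there is one empty branch, and all classes are active.

*The choice of $A_s$.* Fix a branch of the first $s-1$ stages, with active set $U$ of size $m$. As $A_s\to\infty$, the equation for $u_s$ tends to

$$u_s=\sigma_U(\theta w_su_s).$$

The convergence is uniform on a complex neighborhood of the product of the probability simplex with $I_{s-1}$. Indeed, $\theta h_{s-1}$ extends holomorphically near $I_{s-1}$, its coordinates in $U$ remain equal, and their real part exceeds that of the others by a fixed positive amount.

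The limit equation is (5) on $U$, with the other coordinates equal to zero. Take $A_s$ large. By Lemmas 2 and 9, the singularities of the equation for $u_s$ over this branch have total multiplicity at most $\mu_m$.

On $I_s$ we have $\theta w_s\ge N+1>m$. There the equation has exactly one nonsingular branch for each nonempty $T\subset U$, and no other solutions. The equation is equivariant under permutations of $U$. By local uniqueness, each branch has the symmetry of its limit. So $u_s$ is constant on $T$ and has a smaller constant value on $U\setminus T$. We say that the branch *splits* at stage $s$ if $T\ne U$.

*The choice of $A_s'$ and $A_s''$.* Take $A_s'$ large, and then $A_s''$ large. The vector $h_s$ is constant on $T$ and on $U\setminus T$.

If $T=U$, both $v_s^\pm$ are close to the uniform distribution on $U$, and $U$ remains active. Otherwise $v_s^+$ is close to the uniform distribution on $T$, and $v_s^-$ to that on $U\setminus T$. The values of $h_s$ on $T$, on $U\setminus T$ and off $U$ are then close to

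$$\frac{1+1/N}{|T|},\qquad\frac1{|U\setminus T|},\qquad0.$$

The first is strictly largest when $|T|\le|U\setminus T|$, and the second is strictly largest otherwise. So the smaller part becomes the active set, with ties going to $T$. All approximations are uniform on $I_s$. This completes the induction.

*Counting solutions.* After $i$ splittings the active set has at most $N/2^i$ elements. A branch therefore splits at most $k$ times. Once the stages at which it splits are specified, there are at most $2^N2^{N/2}\cdots\le4^N$ choices of the sets $T$. Since $I_n=[1,N]$, this proves part 1.

*Counting singularities.* If $\theta w_s\le1$, the equation for $u_s$ is a contraction, so it has one solution, which is nonsingular. In particular, there are no singularities with $\theta\le\tau_0$.

For $\tau_{s-1}\le\theta\le\tau_s$, the stages before $s$ are nonsingular, and the stages after $s$ have unique nonsingular solutions. The Jacobian is block triangular. Eliminating all variables except $u_s$ and $\theta$ by the Implicit Function Theorem therefore preserves singularities and their multiplicities.

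Since $\mu_1=0$, only branches whose active set has at least two elements contribute. These have split at most $k-1$ times in the first $s-1$ stages. The total multiplicity is at most

$$C_N\sum_{s=1}^n\sum_{i=0}^{k-1}\binom{s-1}{i}=C_N\sum_{i=1}^k\binom ni.\qquad\square$$

### 5.3. Realization by Data

We use one common response, labelled $0$, and a hierarchy of rare responses. We must prevent a class from abandoning response $0$, since this could create equilibria which (7) does not describe.

**Lemma 11.** *Let $W$ be as in (7). There are data sets $p_M$, $M\ge2$, with responses $0,\dots,R$ and $2R+1$ stimuli, and numbers $\Gamma_M>0$, with the following properties for each fixed number $N$ of classes. Write $\beta=\Gamma_Mt$, where $0\le t\le1$.*

1. *For large $M$, all equilibria lie in $Q=\{q\in\Delta:q_{\nu0}\ge1/(2N)\text{ for all }\nu\}$.*
2. *As $M\to\infty$, the equations $G=0$ converge, uniformly on a complex neighborhood of $Q\times[0,1]$, to*

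$$q_0=\sigma(0),\qquad q_j=\sigma\Big(t\sum_{1\le i\le j}W_{ji}\,q_i/q_0\Big),\quad j=1,\dots,R,\tag{9}$$

*where the division is entrywise.*

**Proof.** *The data.* Label the stimuli $1^\pm,\dots,R^\pm$ and $*$. Write $W_{ji}=W_{ji}^+-W_{ji}^-$ for the decomposition into positive and negative parts. Put $c_x(0)=0$ for every stimulus $x$. For $j=1,\dots,R$ in turn, define

$$c_{i^+}(j)=\begin{cases}MW_{ji}^+,&i<j,\\MW_{jj}+1,&i=j,\\0,&i>j,\end{cases}\qquad c_{i^-}(j)=\begin{cases}2W_{ji}^-/\pi_i,&i<j,\\-1,&i=j,\\0,&i>j.\end{cases}$$

Choose $c_*(j)$ so that $\sum_xc_x(j)=0$, and put $\Lambda_j=\sum_x|c_x(j)|$. These numbers do not involve $\pi_j$. We can therefore next choose $\pi_j>0$ so small that

$$\pi_j\Lambda_j\,e^{2(\Lambda_1+\dots+\Lambda_j)}\le1/M.\tag{10}$$

We also require $\pi_1\le M^{-2}$, and $\pi_j\le M^{-2}\pi_{j-1}^2$ for $j>1$. Then $\pi_0:=1-\sum_{j\ge1}\pi_j\ge1/2$. Finally, set

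$$b_{j^+}=M\pi_jc_{j^+}(j),\qquad b_{j^-}=2,\qquad b_*=\sum_j\Lambda_j,\qquad\Gamma_M=\sum_xb_x,$$

$$p_M(x,y)=\pi_y\,\frac{b_x+c_x(y)}{\Gamma_M}.$$

Since $c_x(y)\ge-b_x/2$, this is a positive distribution.

Put $r_{\nu j}=q_{\nu j}/P_\nu$ and $z_{x\nu}=b_x^{-1}\sum_{j\ge1}c_x(j)\pi_jr_{\nu j}$. Up to a term independent of $\nu$, which does not affect $\sigma$, we have $\beta\psi_{\nu y}=t\varphi_{\nu y}$, where

$$\varphi_{\nu y}=\sum_x\big(b_x+c_x(y)\big)\log(1+z_{x\nu}).\tag{11}$$

*Part 1.* Fix an equilibrium and a class $\nu$. The number $\pi_jr_{\nu j}$ is the probability of response $j$ given class $\nu$. Hence $z_{x\nu}\ge-1/2$, and $\varepsilon_j:=\Lambda_j\pi_jr_{\nu j}\le\Lambda_j$.

We have $\sum_xb_xz_{x\nu}=0$, and $-2|z|\le\log(1+z)\le z$ for $z\ge-1/2$. Thus

$$-2\sum_j\varepsilon_j\le\varphi_{\nu0}\le0.$$

The upper bound holds for every class, so (2) gives

$$q_{\nu0}\ge N^{-1}\exp\Big(-2\sum_j\varepsilon_j\Big).\tag{12}$$

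Since $P_\nu\ge q_{\nu0}/2$, inequalities (12) and (10) yield

$$\varepsilon_j\le2N\pi_j\Lambda_j\exp\Big(2\sum_i\varepsilon_i\Big)\le\frac{2N}M\exp\Big(2\sum_{i>j}\varepsilon_i\Big).$$

Downward induction from $j=R$ gives $\varepsilon_j=O(1/M)$ for all $j$, uniformly over the equilibria. Part 1 now follows from (12).

*Part 2.* On a small complex neighborhood of $Q$, we have $P_\nu\to q_{\nu0}$ uniformly, and the $r_{\nu j}$ are bounded. The separation of the $\pi_j$, together with (10), gives

$$z_{j^+\nu}=\frac{r_{\nu j}}M+O(M^{-2}),\qquad z_{j^-\nu}=-\frac{\pi_j}2\big(r_{\nu j}+O(M^{-2})\big),\qquad z_{*\nu}=O\Big(\frac1{Mb_*}\Big).$$

It also gives $\sum_xb_x|z_{x\nu}|=O(1/M)$. Substituting in (11), we obtain

$$\varphi_{\nu0}=O(1/M),\qquad\varphi_{\nu j}=\sum_{1\le i\le j}W_{ji}r_{\nu i}+O(1/M).$$

Shrink the neighborhood so that the limiting arguments of $\sigma$ have small imaginary parts. Applying $\sigma$ then gives (9). □

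**Theorem 12.** *Let $N\ge2$, $n\ge1$ and $k=\lfloor\log_2N\rfloor$. There are a data set with $3n+1$ responses and $6n+1$ stimuli, and a value $\beta$ with $n(\beta)=n$, such that for each number of classes from $2$ to $N$, the value $\beta$ is regular and*

$$\mathcal E(\beta)\le4^N\sum_{i=0}^k\binom ni,\qquad\mathcal S(\beta)\le C_N\sum_{i=1}^k\binom ni.$$

**Proof.** Take $W$ from Lemma 10. In Lemma 11 take $M$ large, and let $\beta=\Gamma_M$.

With $N'$ classes, the first equation in (9) sets each coordinate of $q_0$ equal to $1/N'$. Eliminating $q_0$ gives (7) with $\theta=N't$, and preserves multiplicities.

At $t=1$ all solutions of (9) are nonsingular. By Lemma 11, compactness and the Implicit Function Theorem, they correspond bijectively to the equilibria at $\beta$, which are also nonsingular. This proves the first bound. The second follows from Lemma 2, applied at each singularity of (9).

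At the uniform solution and $t=1$, the eigenvalues of the Jacobian of (9) other than 1 are $1-w_s$, $s=1,\dots,n$. Each is negative and has multiplicity $N'-1$. The index of the uniform clustering is therefore $(N'-1)n$ for large $M$, so $n(\beta)=n$. □

## 6. BIFURCATION STRUCTURE

Let $\mathcal E_N(n)$ and $\mathcal S_N(n)$ be the least values of $\mathcal E(\beta)$ and $\mathcal S(\beta)$ for $N$ classes, over all data sets and all regular $\beta$ with $n(\beta)=n$.

**Theorem 13.** *Fix $N\ge2$. Let $k=\lfloor\log_2N\rfloor$, and let $\kappa$ be the largest exponent in the prime factorization of $N$. There are constants $c,C>0$, depending only on $N$, such that for all large $n$,*

$$c\,n^\kappa\le\mathcal E_N(n)\le C\,n^k,\qquad c\,n^\kappa\le\mathcal S_N(n)\le C\,n^k.$$

*In particular, both minima have order $n^k$ when $N=2^k$.*

*If the counts are instead summed over the problems with $2,\dots,N$ classes, with the same data and with $\beta$ regular for each, then both minima have order $n^k$ for every $N$.*

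**Proof.** Theorem 12 gives the upper bounds, and Theorem 7 the lower bounds. For the last assertion, apply Theorem 7 to the problem with $2^k\le N$ classes. □

Counting $S_N$-orbits changes only the constants. For diagrams of the kind described in [11], the lower bound also holds without multiplicities. Suppose that there are finitely many singularities. Suppose also that each is a saddle-node, or a point where only a symmetric branch and the branches of [11, Theorem 17] meet. At most $2^N$ half-branches then leave each singularity. The proof of Lemma 3 shows that there are at least $2^{-N}(\mathcal E(\beta)-1)$ distinct bifurcation points below a regular $\beta$.

For $N=4$, the case computed in [11], Theorem 7 is nearly exact in each index. It requires at least $4(j+1)$ equilibria of index $j$ for $0\le j\le n-2$. In the example, each stage contributes $|T|-1$ to the index, by Lemma 9. Let $a$ stages precede the first splitting, and let $b$ stages lie between the first and a second splitting. The equilibria of index less than $n$ are as follows.

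| Size of $T$ at the first splitting | Number of equilibria | Index |
|---|---|---|
| 1 | 4 for each $a$ | $3a$ |
| 3 | 4 for each $a$ | $3a+2$ |
| 2, followed by a second splitting | 12 for each $(a,b)$ | $3a+b+1$ |

So for $j\le n-2$ the example has exactly $4(j+1)$ equilibria of index $j$ when $3$ divides $j$, and $4(j+2)$ otherwise.

Two questions remain open. We have not determined the exponent for a single $N\ge5$ which is not a power of two. Also, Theorem 12 controls the diagram only up to the chosen $\beta$. Theorem 7 applies at all large regular $\beta$, with $n=\operatorname{rank}p-1$, but we do not know whether its exponent is sharp in that range for $N\ge4$.

## REFERENCES

1. Agmon, S. (2023). The Information Bottleneck's ordinary differential equation: first-order root-tracking for the IB. arXiv:2306.09790.
2. Arjevani, Y., and Field, M. (2021). Equivariant bifurcation, quadratic equivariants, and symmetry breaking for the standard representation of $S_n$. arXiv:2107.02422.
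3. Atiyah, M. F., and Bott, R. (1983). The Yang–Mills equations over Riemann surfaces. *Philos. Trans. R. Soc. Lond. A* **308**, 523–615.
4. Bartsch, T. (1993). *Topological Methods for Variational Problems with Symmetries*. Lecture Notes in Mathematics, Vol. 1560, Springer, Berlin.
5. Clark, D. C. (1972). A variant of the Lusternik–Schnirelman theory. *Indiana Univ. Math. J.* **22**, 65–74.
6. Dimitrov, A. G., and Miller, J. P. (2001). Neural coding and decoding: communication channels and quantization. *Netw.: Comput. Neural Syst.* **12**, 441–472.
7. Eisenbud, D., and Levine, H. I. (1977). An algebraic formula for the degree of a $C^\infty$ map germ. *Ann. Math.* **106**, 19–44.
8. Ellis, R. S., and Wang, K. (1990). Limit theorems for the empirical vector of the Curie–Weiss–Potts model. *Stoch. Process. Appl.* **35**, 59–79.
9. Gedeon, T., Parker, A. E., and Dimitrov, A. G. (2012). The mathematical structure of information bottleneck methods. *Entropy* **14**, 456–479.
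10. Parker, A. E., Dimitrov, A. G., and Gedeon, T. (2010). Symmetry breaking in soft clustering decoding of neural codes. *IEEE Trans. Inform. Theory* **56**, 901–927.
11. Parker, A. E., and Gedeon, T. (2004). Bifurcation structure of a class of $S_N$-invariant constrained optimization problems. *J. Dynam. Differential Equations* **16**, 629–678.
12. Volovikov, A. Yu. (1996). On a topological generalization of the Tverberg theorem. *Math. Notes* **59**, 324–326.
13. Wasserman, A. G. (1969). Equivariant differential topology. *Topology* **8**, 127–150.
14. Wu, T., and Fischer, I. (2020). Phase transitions for the Information Bottleneck in representation learning. *International Conference on Learning Representations*. arXiv:2001.01878.
15. Xie, X., and Seung, H. S. (2003). Equivalence of backpropagation and contrastive Hebbian learning in a layered network. *Neural Comput.* **15**, 441–454.
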